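# THE PRICE OF CONVEXITY IN VARIATIONAL IMAGE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex regularizers are used in image restoration because they appear to beat convex ones. We study how much they can gain under white Gaussian noise of level $\sigma$, with a quadratic fidelity term. For any set of images, and any prior with finite second moment, we bound from both sides the least mean squared error achievable by a regularizer $R$ such that $R+\frac\rho2\|\cdot\|^2$ is convex, $0\le\rho<1$. The bounds are dimension-free and involve only the errors of the best unrestricted denoisers at noise levels between $\sigma$ and $\sigma/\rho$.

In particular, every such prior admits a convex regularizer whose error is at most $2\sigma^2$ times the mutual information between image and data. Convex regularization is also minimax up to one logarithm on every bounded set that is stable under reduction of contrast. These regularizers come from a Monge–Ampère equation, and we do not claim that they are local or efficiently computable.

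A contrast gap changes the picture. Consider $N\times N$ images with boundedly many regular constant regions and jumps above a large multiple of $\sigma\log N$. Every convex regularizer has worst-case error at least of order $\sigma^2N$ on them, while the suitably tuned half-linear algorithm of Coll, Duran and Sbert has error $O(\sigma^2\log^2N)$.

*2020 Mathematics Subject Classification.* 94A08, 62C20, 90C26, 49Q22, 35J96.

*Key words and phrases.* Denoising, nonconvex regularization, minimax risk, mutual information, Monge–Ampère equation, half-linear algorithm.

## 1. Introduction

Variational methods estimate an image $u$ from data $f=u+\sigma\eta$, where $\eta$ is standard Gaussian noise, by minimizing

$$J(v)=R(v)+\tfrac12\|v-f\|^2. \tag{1}$$

The trade-off parameter is included in the regularizer $R$. The classical choice is total variation [23]. Concave functions of the gradient have been advocated because they favor constant regions separated by neat edges [21]. Coll, Duran and Sbert [5] minimized such energies by a sequence of weighted total variation problems, which they called half-linear regularization, and reported smaller errors than those of total variation. Gains have also been observed with mildly nonconvex regularizers for which (1) remains convex [11, 18].

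Such experiments compare particular models. They do not tell whether nonconvexity is needed, or whether a better convex regularizer would do as well.

The existing theory answers this question in special cases. Risk bounds for total variation are given in [3, 15, 26]. Oymak and Hassibi [22] analyze an arbitrary, but given, convex regularizer. Chatterjee [4] shows that projecting onto a convex set can be far from minimax on that set. Celentano and Montanari [2] identify failure of log-concavity as an obstruction for convex penalties in high-dimensional regression with i.i.d. coefficients. At the opposite end, Gribonval [12] proves that the posterior mean minimizes (1) for some generally nonconvex $R$, although its Lipschitz constant has no bound independent of the prior. We know of no earlier result that compares the best convex regularizer with the best denoiser for an arbitrary image model.

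Let $E^*(\tau)$ be the least mean squared error of any denoiser at noise level $\tau$, and put $d(\tau)=E^*(\tau)/\tau^2$. Let $E_0(\sigma)$ be the least error of any convex regularizer. We shall prove that

$$\sup_{\tau\ge\sigma}d(\tau)\ \le\ \frac{E_0(\sigma)}{\sigma^2}\ \le\ 2\int_\sigma^\infty d(\tau)\,\frac{d\tau}{\tau}. \tag{2}$$

One may read $d(\tau)$ as the number of features of the image that are uncertain at level $\tau$ (compare [24]). A convex regularizer pays even for features that only a much stronger noise would make uncertain. The upper bound, which is the substantial half of (2), says that it need pay for nothing else.

Our contributions are the following.

- We prove (2), together with its extension to weakly convex regularizers. Neither constant in (2) can be improved.
- We deduce that convex regularization attains every power-law rate slower than the parametric one, is minimax up to a logarithm on bounded star-shaped sets, and satisfies an oracle inequality with leading constant one.
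- We show that (2) extends to linear inverse problems for the error measured on the data, and that its upper bound fails for the reconstruction error.
- On regular piecewise constant images with jumps well above the noise, we prove that the half-linear algorithm beats every convex regularizer, in the worst case, by a factor of order at least $N/\log^2N$. It uses the least possible amount of nonconvexity, up to a logarithm.

Section 2 sets up the problem. Section 3 contains the main theorem and its consequences, and Section 4 treats the half-linear algorithm. The more technical proofs are in the appendices.

## 2. The general denoising problem

Let $X=\mathbb R^n$ with its Euclidean norm. For images, $n=N^2$. We write $D$ for differentiation in $X$ and reserve $\nabla$ for the discrete gradient of an image. A *denoiser* is a Borel map $T:X\to X$, and its error at $u$ is

$$r_\sigma(T,u)=\mathbb E\|T(u+\sigma\eta)-u\|^2.$$

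Errors are summed over pixels, not averaged.

A *prior* is a probability measure $\pi$ on $X$ with finite second moment. An *image model* $\mathcal M$ is either a prior $\pi$ or a nonempty set $F\subset X$. Accordingly, $r_\sigma(T,\mathcal M)$ denotes the $\pi$-average of $r_\sigma(T,u)$ or its supremum over $F$. We set

$$E^*(\sigma)=\inf_T r_\sigma(T,\mathcal M),\qquad d(\sigma)=E^*(\sigma)/\sigma^2.$$

The function $E^*$ is nondecreasing, since a denoiser can add noise to its input and average over that noise.

### 2.1. Regularizers and their denoisers

Let $0\le\rho<1$. A proper lower semicontinuous function $R:X\to(-\infty,+\infty]$ is *$\rho$-weakly convex* if $R+\frac\rho2\|\cdot\|^2$ is convex. Then (1) has a unique minimizer $T_R(f)$. Define

$$\mathcal T_\rho=\{D\psi:\ \psi\in C^1(X)\text{ is convex and }D\psi\text{ is }(1-\rho)^{-1}\text{-Lipschitz}\}.$$

The following description is known [13, 20].

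**Lemma 2.1.** *The maps $T_R$, with $R$ $\rho$-weakly convex, are exactly the elements of $\mathcal T_\rho$.*

*Proof.* The function $G=R+\frac12\|\cdot\|^2$ is $(1-\rho)$-strongly convex, and $T_R=DG^*$. Convex conjugation is a bijection between such functions $G$ and convex functions with $(1-\rho)^{-1}$-Lipschitz gradient. ∎

The quantity we study is therefore

$$E_\rho(\sigma)=\inf_{T\in\mathcal T_\rho}r_\sigma(T,\mathcal M).$$

The regularizer may depend on $\mathcal M$ and $\sigma$, but not on the data.

### 2.2. Existence of an optimal regularizer

The next lemma shows that this infimum is attained. It also reduces worst-case bounds to bounds for priors, by the usual minimax argument.

**Lemma 2.2.**

i) *Let $T_j\in\mathcal T_{\rho_j}$ with $\rho_j\to\rho<1$, and suppose that $r_\sigma(T_j,\pi)$ is bounded for some prior $\pi$. Then a subsequence converges locally uniformly to some $T\in\mathcal T_\rho$. Along it, $r_\sigma(T,\pi')\le\liminf r_\sigma(T_j,\pi')$ for every prior $\pi'$.*

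ii) *Let $b:F\to[0,\infty)$. Suppose that, for each finitely supported prior $\pi$ on $F$, some $T\in\mathcal T_\rho$ satisfies $r_\sigma(T,\pi)\le\int b\,d\pi$. Then a single $T\in\mathcal T_\rho$ satisfies $r_\sigma(T,u)\le b(u)$ for all $u\in F$.*

*Proof.* i) Taking expectations in

$$\|T_j(0)\|\le\|T_j(f)-u\|+\|u\|+(1-\rho_j)^{-1}\|f\|$$

shows that $T_j(0)$ is bounded. The Arzelà–Ascoli theorem gives a limit $T$. The convex potentials, normalized to vanish at zero, converge too, so $T\in\mathcal T_\rho$. Fatou's lemma gives the inequality.

ii) For $u_1,\dots,u_m\in F$, let $C$ be the set of $a\in\mathbb R^m$ such that some $T\in\mathcal T_\rho$ has $r_\sigma(T,u_i)\le a_i$ for all $i$. This set is nonempty, convex, closed by i), and stable under increasing coordinates. If $(b(u_i))_i\notin C$, a strictly separating vector has nonnegative entries. Once normalized, it is a prior that contradicts the hypothesis.

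Hence the sets $\{T\in\mathcal T_\rho:r_\sigma(T,u)\le b(u)\}$, $u\in F$, have the finite intersection property. They are compact by i), so they have a common element. ∎

## 3. The price of convexity

### 3.1. The main theorem

We use the convention $1/0=\infty$.

**Theorem 3.1.** *For every image model, every $\sigma>0$ and every $0\le\rho<1$,*

$$\sup_{1\le t<1/\rho}\Big(\frac{1-t\rho}{1-\rho}\Big)^2d(t\sigma)\ \le\ \frac{E_\rho(\sigma)}{\sigma^2}\ \le\ \frac{2}{1-\rho}\int_1^{1/\rho}d(t\sigma)\,\frac{dt}{t}. \tag{3}$$

*The left side is also a lower bound for $r_\sigma(T,\mathcal M)/\sigma^2$ whenever $T$ is $(1-\rho)^{-1}$-Lipschitz, whether or not $T$ is variational.*

*If the model is the law of $U$, the integral equals $I(\sigma)-I(\sigma/\rho)$, where $I(\tau)$ is the mutual information, in nats, between $U$ and $U+\tau\eta$. In particular,*

$$E_0(\sigma)\le2\sigma^2I(\sigma). \tag{4}$$

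For the upper bound we seek a map $y\mapsto y+Dw(y)$ that approximately sends $U+\sigma\eta$ to $U+k\sigma\eta$. Then $Dw/(k-1)$ estimates the noise. The map is provided by the following lemma, proved in Appendix A.

**Lemma 3.2.** *Let $k>1$ and $\theta=k(k-1)\sigma^2$. Let $p$ be smooth, positive and $\Lambda\mathbb Z^n$-periodic, with $D^2\log p\ge-\sigma^{-2}\mathrm{Id}$. Then there is a smooth periodic function $w$ such that*

$$\theta\log\det(\mathrm{Id}+D^2w)=w+\tfrac12\|Dw\|^2+\theta\log p, \tag{5}$$

$$-\mathrm{Id}<D^2w\le(k-1)\,\mathrm{Id}. \tag{6}$$

The tools have the following origins. Equation (5) describes one step of the Jordan–Kinderlehrer–Otto scheme [16] for the heat equation. The maximum principle behind (6) follows Caffarelli's contraction theorem [1], and Lee [19] obtained Hessian estimates of this kind for that scheme. The entropy computation below is modeled on Cordero-Erausquin's proof of the logarithmic Sobolev inequality [6]. Indeed, (4) with $E^*$ in place of $E_0$ follows from that inequality. The lower bound is a form of the resolvent identity, and is related to the observation in [22] that the normalized error of a convex regularizer is largest at small noise.

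*Proof of Theorem 3.1.* **Step 1: the lower bound.** Let $T$ be $(1-\rho)^{-1}$-Lipschitz and $1\le t<1/\rho$. Put

$$\gamma=\frac{t-1}{t(1-\rho)},\qquad\text{so that}\qquad 1-\gamma=\frac{1-t\rho}{t(1-\rho)}>0.$$

For each $z\in X$, the map $y\mapsto\big(z+(t-1)T(y)\big)/t$ is a $\gamma$-contraction. Its fixed point $y(z)$ depends continuously on $z$. Define $T_t(z)=T(y(z))$.

If $z=u+t\sigma\eta$, the fixed point equation reads

$$y(z)-(u+\sigma\eta)=\frac{t-1}{t}\big(T_t(z)-u\big).$$

Hence $\|T_t(z)-u\|\le\|T(u+\sigma\eta)-u\|+\gamma\|T_t(z)-u\|$. It follows that

$$E^*(t\sigma)\le r_{t\sigma}(T_t,\mathcal M)\le(1-\gamma)^{-2}r_\sigma(T,\mathcal M),$$

which is the lower bound.

**Step 2: construction for a prior and $\rho>0$.** Let $k=1/\rho$, let $U\sim\pi$ be independent of $\eta$, and put $f_\tau=U+\tau\eta$. Denote the density of $f_\tau$ by $p_\tau$ and set

$$p_{\tau,\Lambda}=\sum_{m\in\mathbb Z^n}p_\tau(\cdot+\Lambda m),\qquad h_\Lambda(\tau)=-\mathbb E\log p_{\tau,\Lambda}(f_\tau).$$

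Thus $p_{\tau,\Lambda}$ is the density of $f_\tau$ on the torus $X/\Lambda\mathbb Z^n$. It is bounded by the supremum of a periodized Gaussian.

The function $e^{\|y\|^2/2\sigma^2}p_{\sigma,\Lambda}(y)$ is the everywhere finite Laplace transform of a positive measure, so it is smooth and log-convex. Lemma 3.2 therefore applies to $p=p_{\sigma,\Lambda}$. Define

$$T(y)=y-\frac{Dw(y)}{k-1}.$$

This is a gradient, and (6) gives $0\le DT\le\frac{k}{k-1}\mathrm{Id}$. Hence $T\in\mathcal T_\rho$.

**Step 3: the error of $T$.** The map $S(y)=y+Dw(y)$ is the gradient of a smooth strongly convex function and commutes with lattice translations. It thus induces a diffeomorphism of the torus, and $q(S(y))\det DS(y)=p(y)$ defines a probability density $q$ there. By (5),

$$-\theta\log q(S(y))=w(y)+\tfrac12\|S(y)-y\|^2.$$

For fixed $z$, the function $y\mapsto w(y)+\frac12\|z-y\|^2$ is convex, with critical point $S^{-1}(z)$. Consequently

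$$-\theta\log q(z)\le w(y)+\tfrac12\|z-y\|^2\qquad\text{for all }y,z\in X.$$

Take $y=f_\sigma$ and $z=f_{k\sigma}$, and write $a=(k-1)\sigma$. Nonnegativity of relative entropy on the torus gives

$$\theta h_\Lambda(k\sigma)\le-\theta\,\mathbb E\log q(f_{k\sigma})\le\mathbb Ew(f_\sigma)+\tfrac12a^2n. \tag{7}$$

Next apply $\log x\le\log k+x/k-1$ to each eigenvalue of $\mathrm{Id}+D^2w$. Since $\theta/k=a\sigma$,

$$\theta\log\det(\mathrm{Id}+D^2w)\le\theta n\log k+a\sigma\operatorname{tr}D^2w-a^2n.$$

Gaussian integration by parts yields $\sigma\,\mathbb E\operatorname{tr}D^2w(f_\sigma)=\mathbb E\langle\eta,Dw(f_\sigma)\rangle$. Averaging (5) at $f_\sigma$, we obtain

$$\mathbb Ew(f_\sigma)\le\theta h_\Lambda(\sigma)+\theta n\log k+a\,\mathbb E\langle\eta,Dw(f_\sigma)\rangle-a^2n-\tfrac12\mathbb E\|Dw(f_\sigma)\|^2. \tag{8}$$

Inserting (8) into (7) completes a square:

$$\tfrac12\mathbb E\|Dw(f_\sigma)-a\eta\|^2\le\theta\big(h_\Lambda(\sigma)-h_\Lambda(k\sigma)+n\log k\big).$$

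As $T(f_\sigma)-U=(a\eta-Dw(f_\sigma))/(k-1)$, this says that

$$r_\sigma(T,\pi)\le\frac{2\sigma^2}{1-\rho}\big(h_\Lambda(\sigma)-h_\Lambda(k\sigma)+n\log k\big). \tag{9}$$

**Step 4: passage to the limit.** Along $\Lambda=2^j$, the bounded functions $p_{\tau,\Lambda}$ decrease to $p_\tau$. By monotone convergence, $h_\Lambda(\tau)$ tends to the differential entropy of $f_\tau$, which is $I(\tau)+\frac n2\log(2\pi e\tau^2)$. The bracket in (9) thus tends to $I(\sigma)-I(k\sigma)$.

For priors with finite second moment, the identity of Guo, Shamai and Verdú [14] states that $I'(\tau)=-E^*(\tau)/\tau^3$. Hence

$$I(\sigma)-I(k\sigma)=\int_1^kd(t\sigma)\,\frac{dt}{t}.$$

Lemma 2.2 i) now gives an element of $\mathcal T_\rho$ satisfying the upper bound. Letting $\rho\downarrow0$ and using the lemma again covers $\rho=0$. Here $I(\infty)=0$, because $I(\tau)\le\mathbb E\|U\|^2/(2\tau^2)$.

Finally, let the model be a set $F$. At every noise level, the optimal error of a finitely supported prior on $F$ is at most that of $F$. If the right side of (3) is finite, Lemma 2.2 ii) with a constant function $b$ completes the proof. ∎

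### 3.2. Consequences

A set $F$ is *star-shaped* if $sF\subset F$ for $0\le s\le1$. For images, this means that lowering the contrast keeps an image in the class.

**Corollary 3.3.**

i) *For every model and $0<\rho<1$, one has $E_\rho(\sigma)\le(1+\rho)E^*(\sigma/\rho)$.*

ii) *If $E^*(\tau)\le C\tau^{2\gamma}$ for all $\tau\ge\sigma$, where $\gamma<1$, then $E_0(\sigma)\le C\sigma^{2\gamma}/(1-\gamma)$.*

iii) *Let $F$ be bounded with at least two points, and put $\bar E=\sigma^2\sup_{\tau\ge\sigma}d(\tau)$. Then*

$$\bar E\le E_0(\sigma)\le\bar E\Big(1+\log\frac{(\operatorname{diam}F)^2}{\bar E}\Big). \tag{10}$$

*If $F$ is also star-shaped, then $\bar E=E^*(\sigma)$.*

iv) *Let $(x_j)$ be a finite or countable family in $X$, with weights $p_j>0$ summing to one. For each $\sigma>0$ there is a convex $R$ such that*

$$r_\sigma(T_R,u)\le\inf_j\Big\{\|u-x_j\|^2+2\sigma^2\log\frac1{p_j}\Big\}\qquad\text{for all }u\in X. \tag{11}$$

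*Proof.* For i), insert $E^*(t\sigma)\le E^*(\sigma/\rho)$ into (3) and use $\int_1^{1/\rho}t^{-3}dt=(1-\rho^2)/2$. Statement ii) follows by direct integration.

For iii), integrate the bound $\sigma^2d(t\sigma)\le\min\{\bar E,(\operatorname{diam}F)^2/t^2\}$. If $F$ is star-shaped and $t\ge1$, then $E^*(t\sigma)/t^2$ is the optimal error of $F/t\subset F$ at level $\sigma$. Thus $d$ is nonincreasing.

For iv), let $b(u)$ be the right side of (11), and let $Q=\sum_jp_j\mathcal N(x_j,\sigma^2\mathrm{Id})$. As in [25], the mutual information is at most the average relative entropy of $\mathcal N(U,\sigma^2\mathrm{Id})$ with respect to $Q$. Bounding $Q$ from below by any one of its terms gives $2\sigma^2I(\sigma)\le\mathbb Eb(U)$. Apply (4) and Lemma 2.2 ii) with $F=X$. ∎

Taking $\rho=1/2$ in i) shows that, for every model in every dimension, some $2$-Lipschitz variational denoiser has error at most $\frac32E^*(2\sigma)$. Inequalities of the form (11), with $4\sigma^2$ in place of $2\sigma^2$, are classical for exponentially weighted averages [7]. Here the estimator minimizes an energy with a convex regularizer.

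**Remark 1.** Let $F$ consist of the $N\times N$ pixel averages of the indicators of $\{x_2<g(x_1)\}\subset[0,1]^2$, with $g$ in a ball of the Hölder space $C^\beta$. This ball has a uniform $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-1/\beta})$, which approximates $F$ with squared error at most $N^2\varepsilon$. For $\sigma\le N$, (11) gives

$$N^{-2}E_0(\sigma)\le C'(\sigma/N)^{2\beta/(\beta+1)}.$$

Convex regularization thus reaches the classical exponent for smooth edges [17], for every $\beta>0$ and without a logarithm.

### 3.3. Sharpness of the bounds

The next lemma is also used in Section 4.

**Lemma 3.4.** *Let $e_1,\dots,e_m$ be orthonormal, and let $\sigma\le a_j\le\sigma/(2\rho)$. Suppose that $F$ contains all points $u_0+\sum_j\epsilon_ja_je_j$ with $\epsilon_j\in\{0,1\}$. Then every $(1-\rho)^{-1}$-Lipschitz denoiser satisfies $r_\sigma(T,F)\ge cm\sigma^2$, where $c>0$ is absolute.*

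*Proof.* Take the $\epsilon_j$ independent and uniform. Condition on the component of $f$ orthogonal to $e_j$, which is independent of $\epsilon_j$ and $\langle\eta,e_j\rangle$. Then $\langle T(f),e_j\rangle$ is a one-dimensional Lipschitz denoiser for a two-point prior with spacing $a_j$.

For this prior, $d(a_j)$ is an absolute constant $c_0>0$. The lower bound of Theorem 3.1, with $t=a_j/\sigma$, shows that the error in direction $e_j$ is at least $c_0\sigma^2/4$. Sum over $j$. ∎

**Proposition 1.** *There are priors for which the ratio of the right side of (2) to its left side is arbitrarily close to one. There are also star-shaped sets in $\mathbb R^n$ for which $E_0(\sigma)/E^*(\sigma)$ and the factor in parentheses in (10) are both of order $n$.*

Thus the constants in (2) are optimal, and the logarithm in (10) cannot be removed. The proof is in Appendix B.

### 3.4. General linear operators

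Suppose now that $f=Au+\sigma\eta$, and that $R(v)+\frac12\|Av-f\|^2$, with $R$ convex, has a minimizer $\hat u(f)$ for every $f$. By monotonicity of $\partial R$, the map $f\mapsto A\hat u(f)$ is $1$-Lipschitz. It depends only on the projection of $f$ onto the range of $A$, which is a sufficient statistic. Conversely, a convex regularizer $\tilde R$ on that range gives the convex regularizer $\tilde R\circ A$. Therefore (2) holds when all errors are measured by $\|A(\hat u-u)\|^2$.

For the reconstruction error, convexity can cost the square of the condition number, even on a star-shaped set.

**Proposition 2.** *Let $\ell\ge1$ be an integer and $A=\operatorname{diag}(1/\ell,1,1)$. There is a star-shaped set $F\subset\mathbb R^3$, of diameter $O(\ell^3)$, with the following properties. At every noise level $\tau$, some estimator has $\sup_F\mathbb E\|\hat u-u\|^2\le12\tau^2$. At level $\sigma=1$, every convex regularizer has $\sup_F\mathbb E\|\hat u-u\|^2\ge\ell^2/400$.*

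In this example the analogue of the right side of (2) is $O(1+\log\ell)$. The proof is in Appendix B.

## 4. The half-linear algorithm on images with neat edges

By (10), nonconvexity can improve denoising on a bounded set by more than a logarithm only if $d(\sigma)$ is much smaller than $d(\tau)$ for some $\tau>\sigma$. This happens when every gradient is either zero or large, which is the kind of image that [5] aims to restore. The positions of the edges are then certain under weak noise and uncertain under strong noise.

Let $\Omega=\{1,\dots,N\}^2$. Let $(\nabla v)_p\in\mathbb R^2$ be the vector of forward differences at $p$, with differences leaving $\Omega$ set to zero. Consider

$$R(v)=\mu\alpha\sum_{p\in\Omega}\phi\big(|(\nabla v)_p|/\alpha\big),\qquad\mu,\alpha>0. \tag{12}$$

Up to a factor, (1) is then the denoising energy of [5] with $\lambda=1/(\mu\alpha)$. We assume:

**(H)** $\phi\in C^1([0,\infty))$ is concave, $\phi'$ is positive and Lipschitz, and $\phi'(t)\to0$ as $t\to\infty$.

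All four potentials in [5, Table 1] satisfy (H). The half-linear algorithm starts from $u^0=f$ and iterates

$$\omega^{m+1}_p=\phi'\big(|(\nabla u^m)_p|/\alpha\big),\qquad u^{m+1}=\arg\min_v\ \mu\sum_p\omega_p^{m+1}|(\nabla v)_p|+\tfrac12\|v-f\|^2. \tag{13}$$

Given a partition of $\Omega$ into regions, call $p$ an *edge pixel* if its stencil $\{p,\ p+(1,0),\ p+(0,1)\}\cap\Omega$ meets more than one region. Call it *flat* otherwise. Let $B$ be the union of the stencils of the edge pixels.

A region $V$ is *$\kappa$-regular* if $|V\cap B|\le\kappa|V|^{1/2}$ and the discrete trace inequality

$$\sum_{p\in V\cap B}|v_p-\bar v_V|\le\kappa\sum_{p\in V,\ p\text{ flat}}|(\nabla v)_p| \tag{14}$$

holds for all $v$, where $\bar v_V$ is the mean of $v$ on $V$. Let $F(K,\kappa,\delta)$ be the set of images $u$ that are constant on each region of a partition into at most $K$ $\kappa$-regular regions, with $|(\nabla u)_p|\ge\delta$ at every edge pixel.

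**Theorem 4.1.** *There are absolute constants $\kappa_0,c>0$ such that the following holds for $N\ge16$, $K\ge2$, $\kappa\ge\kappa_0$ and $F=F(K,\kappa,\delta)$.*

i) *If $\sigma\le\delta$ and $0\le\rho\le\sigma/(2\delta)$, every $(1-\rho)^{-1}$-Lipschitz denoiser has $r_\sigma(T,F)\ge c\sigma^2N$. This applies in particular to every convex regularizer.*

ii) *Assume (H). There are positive constants $c_1,c_2,C_1,C_2$, depending only on $\phi$ and $\kappa$, with the following property. Let $\sigma\log N\le c_1\delta$, $\alpha=c_2\delta$ and $\mu=C_1\sigma\log N$. Then (12) is $\rho$-weakly convex with*

$$\rho\le C_2\,\frac{\sigma\log N}{\delta}\le\frac12,$$

*and the iterates (13) converge to the unique minimizer of (1). For each $u\in F$,*

$$\mathbb E\sup_{m\ge1}\|u^m-u\|^2\le C_2K\sigma^2\log^2N.$$

*With probability at least $1-N^{-4}$, all $u^m$ with $m\ge1$, and their limit, have nonzero gradient exactly at the edge pixels of $u$.*

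The proof is in Appendix C. Part ii) follows the pattern of the oracle results for reweighted $\ell^1$ methods in [9].

For fixed $K$ and $\kappa$, anisotropic total variation attains the order $\sigma^2N$ up to logarithms [15]. On this class, then, no convex regularizer improves on it by more than logarithmic factors. A weak convexity modulus of order $\sigma/\delta$ is necessary to do better, and one of order $\sigma\log N/\delta$ suffices.

## 5. Conclusions

For Gaussian denoising on a bounded set, the error of the best convex regularizer is determined, up to one logarithm, by the largest normalized minimax error at the given or any higher noise level. On star-shaped sets, convexity therefore costs at most a logarithm. A contrast gap can make the cost polynomial, and the half-linear algorithm realizes the corresponding gain. An ill-conditioned operator is a second source of polynomial loss.

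The upper bound in Theorem 3.1 is an existence result, since equation (5) is posed on the whole space of images. It remains open how closely local or efficiently computable convex regularizers can approach it.

## Appendix A. Proof of Lemma 3.2

We use the continuity method on the torus for

$$\theta\log\det(\mathrm{Id}+D^2w)=w+\tfrac12\|Dw\|^2+s\theta\log p,\qquad \mathrm{Id}+D^2w>0, \tag{15}$$

with $0\le s\le1$. For $s=0$, the function $w=0$ is a solution.

Write $H=(\mathrm{Id}+D^2w)^{-1}$. The linearization at a smooth solution is

$$\varphi\mapsto\theta\operatorname{tr}(HD^2\varphi)-\langle Dw,D\varphi\rangle-\varphi.$$

It is elliptic with a negative zeroth-order coefficient, hence an isomorphism from $C^{2,1/2}$ onto $C^{0,1/2}$. By the implicit function theorem and elliptic regularity, the set of $s$ admitting a smooth solution is open.

To prove that it is closed, we derive bounds independent of $s$. Let $\nu$ be the maximum of the second derivative $w_{ee}(y)$ over all points $y$ and unit vectors $e$. Periodicity gives $\nu\ge0$. Differentiating (15) twice in a maximizing direction $e$ yields

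$$\theta\operatorname{tr}(HD^2w_{ee})-\theta\operatorname{tr}\big((HD^2w_e)^2\big)=w_{ee}+\|Dw_e\|^2+\langle Dw,Dw_{ee}\rangle+s\theta(\log p)_{ee}.$$

At a maximum point of $w_{ee}$, the left side is nonpositive, $Dw_{ee}=0$, and $\|Dw_e\|\ge\nu$. Thus

$$\nu+\nu^2\le\theta/\sigma^2=k(k-1),$$

so $\nu\le k-1$. This proves (6).

Evaluating (15) at a maximum and at a minimum of $w$ gives $|w|\le\theta\|\log p\|_\infty$. The gradient $Dw$ is bounded by (6) and periodicity. Equation (15) then bounds $\det(\mathrm{Id}+D^2w)$ from below, so the eigenvalues of $\mathrm{Id}+D^2w$ stay in a fixed interval $[c,k]$ with $c>0$.

The equation is therefore uniformly elliptic along its solutions, and it is concave in $D^2w$. For such equations, the Evans–Krylov estimate [10, Theorem 17.14] turns a $C^2$ bound into a $C^{2,\beta}$ bound for some $\beta>0$. Schauder estimates then bound all higher derivatives. These bounds may depend on $n$ and $\Lambda$, which is harmless, as they serve only for compactness in $s$.

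The set of admissible $s$ is thus closed as well as open, and contains $s=1$. ∎

## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The first example is the single spike familiar from [8]. Fix $0<\varepsilon<1$, put $\beta=\sqrt{2(1-\varepsilon)\log n}$, and let $U$ be uniform on $\{\beta\sigma e_1,\dots,\beta\sigma e_n\}$. If $j$ is the true index, its posterior probability is at most

$$\exp\big(\beta(\beta+\eta_j-\max_{i\ne j}\eta_i)\big).$$

This tends to zero in probability, because $\max_{i\neq j}\eta_i/\sqrt{2\log n}\to1$. Hence $d(\sigma)\ge(1-o(1))\beta^2$. The right side of (2) equals $2I(\sigma)\le2\log n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

For the second, let

$$F=\{s\sigma(\epsilon_j2^j)_{j=1}^n:\ 0\le s\le1,\ \epsilon_j=\pm1\}.$$

Lemma 3.4 gives $E_0(\sigma)\ge cn\sigma^2$, and the identity map gives $E_0(\sigma)\le n\sigma^2$. The denoiser $\hat u_j=2^{j-n}|f_n|\operatorname{sign}f_j$ satisfies

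$$\mathbb E|\hat u_j-u_j|^2\le2\cdot4^{j-n}\sigma^2+8u_j^2e^{-u_j^2/2\sigma^2}.$$

Since the $|u_j|$ form a geometric sequence, the sum over $j$ is at most $C\sigma^2$. Also $E^*(\sigma)\ge c\sigma^2$, because $F$ contains two points at distance $\sigma$. Finally, $\operatorname{diam}F$ is of order $2^n\sigma$. ∎

*Proof of Proposition 2.* Let $m=2\ell^2+2$, $g(s)=\operatorname{dist}(s,2\mathbb Z)$, and

$$F=\{t\ell\,(g(j),j,m):\ 0\le t\le1,\ j=0,\dots,m\}.$$

On $F$ we have $u_1=G(u_2,u_3)$, where $G(a,b)=\frac bm\,g(ma/b)$ and $G(0,0)=0$. On the cone $0\le a\le b$, the two partial derivatives of $G$ are bounded by $1$ and $2$. So $G$ has a $\sqrt5$-Lipschitz extension to $\mathbb R^2$, and the estimator $(G(f_2,f_3),f_2,f_3)$ has error at most $12\tau^2$.

Now let $\sigma=1$, and suppose that a convex regularizer has error at most $\varepsilon^2\ell^2$ on $F$. The map $T=A\hat u$ belongs to $\mathcal T_0$, so $\mathrm{Id}-T=DV$ with $V$ convex. Put $x^j=(g(j),j\ell,m\ell)$, and define the convex function

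$$M(a,b)=\mathbb EV\big((a,b,m\ell)+\eta\big).$$

The error bound gives

$$\mathbb E|T_1(x^j+\eta)-g(j)|^2\le\varepsilon^2,\qquad|\partial_1M(g(j),j\ell)|\le\varepsilon,\qquad|\partial_2M(g(j),j\ell)|\le\varepsilon\ell,$$

where $T_1$ is the first component of $T$.

The nondecreasing function $\partial_2M(0,\cdot)$ increases by at most $2\varepsilon\ell$ on $[0,m\ell]$. For one of the $\ell^2$ even indices $0<j<m$, it therefore increases by at most $2\varepsilon/\ell$ on $[(j-1)\ell,(j+1)\ell]$. For that $j$, convexity yields

$$\begin{aligned}2M(\tfrac12,j\ell)&\le M(1,(j+1)\ell)+M(0,(j-1)\ell)\\&\le\varepsilon+M(0,(j+1)\ell)+M(0,(j-1)\ell)\le3\varepsilon+2M(0,j\ell).\end{aligned}$$

For $0\le s\le\frac12$, a Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\partial_1M(s,j\ell)=s-\mathbb E\big[T_1(x^j+\eta)e^{s\eta_1-s^2/2}\big]\ge s-2\varepsilon.$$

Integrating over $s$, we find $\frac18-\varepsilon\le M(\frac12,j\ell)-M(0,j\ell)\le\frac32\varepsilon$. Hence $\varepsilon\ge1/20$. ∎

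## Appendix C. Proof of Theorem 4.1

**Part i).** Let $h=\lfloor N/2\rfloor$, and let $\mathcal I$ be any set of multiples of $4$ in $[4,N-1]$. Put

$$V_1=\{(i,j)\in\Omega:j\le h\}\cup\{(i,h+1):i\in\mathcal I\},\qquad V_2=\Omega\setminus V_1.$$

The images $\delta\mathbf 1_{V_1}$ form a cube of side $\delta$ and dimension $\lfloor(N-1)/4\rfloor$. By Lemma 3.4, it suffices to show that $V_1$ and $V_2$ are $\kappa_0$-regular.

The set $B$ lies in rows $h$, $h+1$ and $h+2$, so $|B|\le3N$. The rectangles $Q_1=\{j\le h-1\}\subset V_1$ and $Q_2=\{j\ge h+2\}\subset V_2$ consist of flat pixels and have sides between $N/4$ and $N$.

Link each flat pixel to the other members of its stencil. Every pixel of $V_k\setminus Q_k$ is joined to the nearest row of $Q_k$ by at most two links:

- The pixel $(i,h)$ is linked to $(i,h-1)$. If $i\in\mathcal I$, it is flat and also linked to $(i,h+1)$.
- If $i,i+1\notin\mathcal I$, then $(i,h+1)$ is flat and linked to $(i,h+2)$.
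- If $i+1\in\mathcal I$, then $(i-1,h+1)$ is flat and linked to both $(i,h+1)$ and $(i-1,h+2)$.

Let $W$ be the sum of $|(\nabla v)_p|$ over the flat pixels of $V_k$. Telescoping along rows and columns gives $\sum_{Q_k}|v-\bar v_{Q_k}|\le CNW$. Comparing any row of $Q_k$ with the average over all its rows bounds the corresponding sum on that row by $CW$. Using the links, we obtain

$$\sum_{V_k\cap B}|v-\bar v_{Q_k}|+\frac1N\sum_{V_k}|v-\bar v_{Q_k}|\le CW.$$

The second term controls $N|\bar v_{V_k}-\bar v_{Q_k}|$. Hence (14) holds with an absolute constant.

**Part ii), weak convexity and convergence.** Let $M$ be the Lipschitz constant of $\phi'$ and put $\rho=8M\mu/\alpha$. The function $\phi(t)+Mt^2/2$ is convex and increasing, and $\|\nabla v\|^2\le8\|v\|^2$. So (12) is $\rho$-weakly convex. Once $c_2$ and $C_1$ are fixed below, a small $c_1$ gives the stated bounds on $\rho$.

Let $J_m$ be the objective in (13), shifted by a constant so that $J_m(u^m)=J(u^m)$. It is $1$-strongly convex, and

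$$J\le J_m\le J+\tfrac\rho2\|\cdot-u^m\|^2.$$

Let $\hat u$ minimize $J$ and put $e_m=\|u^m-\hat u\|$. Then

$$J(\hat u)+\tfrac{2-\rho}2e_{m+1}^2\le J_m(u^{m+1})+\tfrac12e_{m+1}^2\le J_m(\hat u)\le J(\hat u)+\tfrac\rho2e_m^2.$$

Thus $u^m\to\hat u$.

**The noise.** We use an estimate of Hütter and Rigollet [15]. If $v$ has zero sum, then $\langle\eta,v\rangle=\langle\zeta,\nabla v\rangle$, where $\zeta=\nabla(\nabla^*\nabla)^+\eta$ and $+$ denotes the pseudoinverse.

The orthonormal cosine eigenvectors of $\nabla^*\nabla$, indexed by $k\in\{0,\dots,N-1\}^2$, have eigenvalues of order $|k|^2/N^2$ and gradients bounded by $C|k|/N^2$. Each entry of $\zeta$ therefore has variance at most $C\sum_{k\neq0}|k|^{-2}\le C\log N$. By a union bound, there is an absolute $C_0$ such that, with probability at least $1-N^{-4}$,

$$\|\eta\|_\infty\le C_0\log N,\qquad|\langle\eta,v\rangle|\le C_0\log N\sum_p|(\nabla v)_p|\quad\text{for all zero-sum }v. \tag{16}$$

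**The weights.** Choose $s_0\ge1$ with $\phi'(s_0)\le\phi'(1)/(8\kappa)$, and set

$$\alpha=\frac{\delta}{2s_0},\qquad\mu=\frac{2C_0(1+4\kappa)}{\phi'(1)}\,\sigma\log N.$$

The optimality condition for (13) gives $f-u^m=\mu\nabla^*z$ with $|z_p|\le\phi'(0)$. Thus, for every realization of the noise and every $m\ge0$,

$$\|u^m-f\|_\infty\le4\mu\phi'(0). \tag{17}$$

Assume (16). If $c_1$ is small, then $|\nabla(u^m-u)|\le\alpha\le\delta/2$ at every pixel. For all $m\ge0$, the weights $\omega^{m+1}$ are therefore at least $\phi'(1)$ at flat pixels, and at most $\phi'(1)/(8\kappa)$ at edge pixels.

**Exact segmentation.** Let $P$ be the orthogonal projection onto the images that are constant on each region. For $v\in\ker P$, let $W_f$ and $W_e$ be the sums of $|(\nabla v)_p|$ over the flat and the edge pixels. By (14),

$$W_e\le4\sum_B|v_p|\le4\kappa W_f.$$

For $x$ in the range of $P$, it follows from (16) and the choice of $\mu$ that

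$$J_m(x+v)-J_m(x)\ge\mu\phi'(1)\Big(W_f-\frac{W_e}{8\kappa}\Big)-\sigma\langle\eta,v\rangle+\tfrac12\|v\|^2\ge\tfrac12\|v\|^2.$$

So $u^{m+1}$ is constant on each region. Its gradient has norm at least $\delta/2$ at edge pixels. Both properties pass to the limit.

**The error.** Optimality within the range of $P$ gives

$$u^{m+1}-u=\sigma P\eta-\mu P\nabla^*z,$$

where $z$ is supported on the edge pixels and $|z_p|\le\phi'(1)/(8\kappa)$. Then $\nabla^*z$ is supported in $B$ and bounded by $\phi'(1)/(2\kappa)$. Since $|V\cap B|\le\kappa|V|^{1/2}$ for each region, $\|P\nabla^*z\|^2\le K\phi'(1)^2/4$. Also $\mathbb E\|P\eta\|^2\le K$. The event (16) thus contributes at most $CK\sigma^2\log^2N$ to $\mathbb E\sup_{m\ge1}\|u^m-u\|^2$.

On its complement, (17) gives $\|u^m-u\|\le\sigma\|\eta\|+4N\mu\phi'(0)$. This event has probability at most $N^{-4}$, so by the Cauchy–Schwarz inequality it contributes at most $C\sigma^2\log^2N$. ∎
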